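# Stochastic Reset Pathfinding: An Edge Formula for the Optimal Regret and a Matching Bound for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Reset Pathfinding (SRP), an agent repeatedly tries to cross a directed graph with unknown edge reliabilities and returns to the source at the first failure. Sharon and Zhang observed that Thompson Sampling (PathTS) usually outperforms optimistic algorithms on SRP, and left its analysis open. We show that it is asymptotically near-optimal on every instance. First, the Graves–Lai constant $c^*$, which bounds the $\ln T$ coefficient of every consistent learner from below, satisfies $H/2-|E|\le c^*\le 2H+4|E|$. Here $H$ is an explicit sum over edges, and the constants $1/2$ and $2$ are sharp. Second, unmodified PathTS satisfies
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le 6c^*+100|E|.$$
Both results allow cycles, tied optimal paths, and competitors that loop to gather data. Neither has a factor depending on path length, path count or minimum reliability. An additive term of order $|E|$ is necessary for PathTS. The main tool is a node potential that averages optimistic distances over all confidence levels.

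## 1 Introduction

A packet in a lossy mesh, a payment in a channel network and an entangled pair in a repeater chain are each lost at the first link that fails. The sender learns nothing about later links and must start again. Sharon and Zhang [1] model this as *Stochastic Reset Pathfinding*, a combinatorial cascading bandit [2] whose actions are graph paths.

They bound the regret of an optimistic algorithm, PathUCB, by a sum over all suboptimal paths. In their experiments, however, the fitted $\ln T$ coefficient of PathTS is about ten times smaller. They ask for a regret bound for PathTS, for a variance-aware analysis, and for the removal of a warm-up term that can be exponential in the path length.

Behind these requests are two questions: what is the least regret possible on a given network, and how close does PathTS come to it? Existing upper bounds do not answer them, because they are matched only on specially chosen instances. Our contributions are:

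- **Optimal regret.** Theorem 6 determines $c^*$ within a factor of 4, up to $O(|E|)$, by $H=\sum_e(1-p_e)S_e/g_e$. Here $S_e$ is the best suffix reliability after $e$, and $g_e$ is the logarithmic gap of the best route through $e$. Two runs of Dijkstra's algorithm compute $H$.
- **Near-optimality of PathTS.** Theorem 9 bounds its asymptotic expected regret coefficient by $6c^*+100|E|$ on every instance.
- **Open-loop learning.** Simple paths suffice for planning [1]. Our benchmark allows arbitrary walks, so simple paths are also near-optimal for learning.
- **Separating instances.** The constants $1/2$ and $2$ are sharp, the additive term for PathTS is necessary, and PathUCB can be worse than PathTS by a factor $\Omega(L^2)$ on paths of length $L$.

All guarantees are asymptotic in $T$. They do not remove the long initial phase of PathTS seen on the Path Trap instance of [1].

## 2 Problem Formulation

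**Definition 1 (SRP Environment).** An environment consists of a known finite directed graph $G=(V,E)$, known nodes $v_s\ne v_g$, and unknown success probabilities $(p_e)_{e\in E}$. Parallel edges and cycles are allowed. Every edge lies on some walk from $v_s$ to $v_g$. We write $m=|E|$.

**Assumption 1 (Non-degenerate reliabilities).** For a known $p_{\min}>0$, every $p_e$ lies in $[p_{\min},1)$.

**Dynamics and feedback.** In each episode a learner chooses a walk $\omega$ from $v_s$ to $v_g$ and attempts its edges in order. Attempts have independent Bernoulli outcomes, which are observed up to and including the first failure. Because a failure ends the episode, a closed-loop policy that reaches the goal when nothing fails is a random choice of walk.

Let $P(\omega)$ be the probability that $\omega$ succeeds, and let $Q_e(\omega)$ be the expected number of attempts of $e$. For a simple path $\pi$ containing $e$, $Q_e(\pi)$ is the reliability of the prefix before $e$.

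**Objective.** Put
$$p^*=\max_\omega P(\omega),\qquad \Delta(\omega)=p^*-P(\omega),\qquad g(\omega)=\ln\frac{p^*}{P(\omega)}.$$
The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta(\omega_t)$. A learner is *consistent* if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every environment on $G$ satisfying Assumption 1.

Optimal walks are simple, since deleting a cycle increases reliability. Let $\Psi^*$ be the set of optimal paths, $E^*$ the set of their edges, and $\tilde E=E\setminus E^*$.

### 2.1 Structural Properties of SRP

Let $\ell_e=-\ln p_e$ be the *length* of $e$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. The function
$$k_e(h)=\mathrm{kl}(p_e,p_e\mathrm e^{h}),\qquad 0\le h\le\ell_e,$$
is convex and increasing, with $k_e(0)=0$ and $k_e(\ell_e)=\infty$.

**Definition 2 (Boosts and Rivals).** A *boost* is a vector $h\in\prod_e[0,\ell_e]$ that vanishes on $E^*$. It changes $p_e$ to $p_e\mathrm e^{h_e}$. For $n\in[0,\infty)^{\tilde E}$, its *divergence* is $K_n(h)=\sum_{e\in\tilde E}n_ek_e(h_e)$, with $0\cdot\infty=0$. Write $h(\pi)=\sum_{e\in\pi}h_e$.

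A *rival* is a suboptimal simple path $\pi$ with $\sum_{e\in\pi\cap\tilde E}\ell_e>g(\pi)$. For a rival, let
$$I_\pi(n)=\min\{K_n(h):h(\pi)\ge g(\pi)\}.$$
We call $n$ *sufficient* if $I_\pi(n)\ge1$ for every rival.

The minimum is attained by compactness and lower semicontinuity. The function $I_\pi$ is nondecreasing and homogeneous of degree one.

**Lemma 1 (Properties of Boosts).**

1. $I_\pi(n)$ is also the infimum of $K_n(h)$ over *strict* boosts for $\pi$, meaning those with $h(\pi)>g(\pi)$ and $h_e<\ell_e$ for all $e$.
2. If $n$ is sufficient and $K_n(h)\le1$, no source-to-goal walk has boosted reliability above $p^*$.
3. If a prefix $e_1,\dots,e_j$ of a simple path $\pi$ has reliability $P'$ and total boost $\Gamma$, then
$$\sum_{i\le j}Q_{e_i}(\pi)k_{e_i}(h_{e_i})\ge\mathrm{kl}(P',P'\mathrm e^\Gamma)\ge P'\mathrm e^\Gamma\bigl(1-(1+\Gamma)\mathrm e^{-\Gamma}\bigr).$$

*Proof.* (1) Every rival has a strict boost. Mix a minimizer with a vanishing proportion of it and use convexity.

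(2) Otherwise, deleting cycles gives a simple path with $h(\pi)>g(\pi)$, and this path is a rival. For some $\gamma<1$ we still have $\gamma h(\pi)\ge g(\pi)$. But $K_n(\gamma h)\le\gamma<1$, contradicting sufficiency.

(3) By the chain rule, the left side is the relative entropy between the original and boosted laws of the feedback on the prefix. Data processing gives the first inequality. The second follows from $(1-a)\ln\frac{1-a}{1-b}\ge b-a$. ∎

**Definition 3 (Graves–Lai Constant).** A *plan* assigns weights $y_\omega\ge0$ to suboptimal walks, with finite cost $\Delta(y)=\sum_\omega y_\omega\Delta(\omega)$. Its counts are $n_e(y)=\sum_\omega y_\omega Q_e(\omega)$. Define
$$c^*=\inf\{\Delta(y):n(y)\text{ is sufficient}\}.$$

**Lemma 2 (Lower Bound).** Every consistent learner satisfies $\liminf_T R(T)/\ln T\ge c^*$.

This is the change-of-measure bound of Graves and Lai [3]. Appendix A proves it for learners that use walks.

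## 3 Related Work

**Combinatorial cascading bandits.** Let $\Delta_e$ be the smallest positive gap of a simple path through $e$, and let $L$ be the maximum number of edges in a path. Kveton et al. [2] obtain the $\ln T$ coefficient $O((L/p^*)\sum_e1/\Delta_e)$. Wang and Chen [4] remove $1/p^*$. Liu et al. [5] use variance-aware indices to replace $L$ by logarithmic factors. None of these bounds is within a constant of $c^*$ on all instances (Section 5.3).

**Thompson Sampling.** Logarithmic regret for combinatorial Thompson Sampling was proved in [6] and extended to triggered observations in [7]. The best bound we know that covers SRP is Perrault's coefficient $O(\log L\sum_e1/\Delta_e)$ [8]. An exponentially long initial phase is unavoidable for the uniform prior [6, 9].

Thompson Sampling is asymptotically optimal for independent arms [10] and for multiple plays [11]. In linear bandits it can be arbitrarily far from optimal [12]. Gopalan et al. [13] bound its regret, for finitely supported priors, by an optimization over sequences of play counts. Our exploration trajectories develop that idea for Beta priors. They also record that the counts are sufficient at every intermediate time, which the comparison with $c^*$ requires.

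**Instance-dependent lower bounds.** Talebi et al. [14] derive Graves–Lai programs for routing with additive delays and evaluate them on line networks. For deterministic MDPs, Dann et al. [15] give upper and lower bounds in terms of the best return through each state–action pair. Our $g_e$ is the analogous gap. Their bounds differ by factors of the horizon. Algorithms such as OSSB [16] approach the Graves–Lai constant by repeatedly solving its program, whereas PathTS makes one shortest-path call per episode.

## 4 Thompson Sampling for SRP

We study the algorithm of [1] with its default prior.

> **Algorithm 1 (PathTS).** In episode $t=1,2,\dots$:
> 1. For every edge, independently draw $\theta_e(t)\sim\mathrm{Beta}(1+\text{successes of }e,\ 1+\text{failures of }e)$.
> 2. Find a shortest simple path $\pi_t$ for the weights $-\ln\max\{\theta_e(t),p_{\min}\}$, breaking ties arbitrarily.
> 3. Attempt $\pi_t$ and record the observed outcomes.

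If the edge counts at time $t$ are about $n\ln t$, a rival looks optimal with probability about $t^{-I_\pi(n)}$. This suggests that PathTS keeps every $I_\pi$ at least one and explores only rivals at equality. The following definition makes this precise, with $u$ representing episode $T^u$.

**Definition 4 (Exploration Trajectory).** A *trajectory* is a nondecreasing family of plans $x(u)$, $u\in[0,1]$, supported on rivals, with $x(0)=0$. Writing $n(u)=n(x(u))$ and $z(u)=n(u)/u$, we require:

- **(E1)** $z(u)$ is sufficient for every $u>0$.
- **(E2)** Each $x_\pi$ is Lipschitz with constant $1/\mathrm{kl}(P(\pi),p^*)$.
- **(E3)** For almost every $u$, $\dot x_\pi(u)>0$ implies $I_\pi(z(u))=1$.

**Lemma 3 (Reduction to Trajectories).** With $x$ ranging over trajectories, PathTS satisfies
$$\inf_x\Delta(x(1))\le\liminf_T\frac{R(T)}{\ln T}\le\limsup_T\frac{R(T)}{\ln T}\le\sup_x\Delta(x(1)).$$

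The proof is in Appendix B.

*Remark 1.* Under cascade feedback, the rate at which an edge is observed depends on the path used to reach it. We do not know whether trajectories are unique or linear in $u$, and the analysis needs neither property.

## 5 Theoretical Analysis

**Definition 5 (Edge Complexity).** For $e=(v,w)\in\tilde E$, let $Q_e$ be the best reliability from $v_s$ to $v$, and let $S_e$ be the best reliability from $w$ to $v_g$. The empty walk has reliability one. Define
$$g_e=\ln\frac{p^*}{Q_ep_eS_e}>0,\qquad H_e=\frac{(1-p_e)S_e}{g_e},\qquad H=\sum_{e\in\tilde E}H_e.$$

We also write $\sigma_e^2=(1-p_e)/p_e$ and $b_e=1/(p_eg_e)$. For a simple path $\pi$ containing $e\in\tilde E$, the inequality $P(\pi)\le Q_e(\pi)p_eS_e$ gives
$$g_e\le g(\pi),\qquad P(\pi)\sigma_e^2\le Q_e(\pi)\,g_eH_e,\qquad g_eH_e\le1.\tag{1}$$
From now on, sums over the edges of a path or walk include only edges in $\tilde E$.

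**Lemma 4 (Quadratic Bounds).** For $n\ge0$ and $\lambda>0$,
$$\frac{\sigma_e^2\lambda^2}{2(n+\lambda/p_e)}\le\max_{0\le h\le\ell_e}\{\lambda h-nk_e(h)\}\le\frac{\sigma_e^2\lambda^2}{2(n+\lambda/2)}.\tag{2}$$
For a rival $\pi$ with $g=g(\pi)$ and a count vector $n$,
$$I_\pi(n)\le1\ \Longrightarrow\ \sum_{e\in\pi}\frac{\sigma_e^2}{n_e+1/g}\ge\frac{g^2}2,\tag{3}$$
$$I_\pi(n)\ge1\ \Longrightarrow\ \sum_{e\in\pi}\frac{\sigma_e^2}{n_e+2b_e}\le\frac{g^2}2.\tag{4}$$

The proof is in Appendix C. The quantity $\sum_e\sigma_e^2/n_e$ is Greenwood's variance formula for a log survival probability [17].

### 5.1 The Optimal Regret

One episode samples many edges, so lower bounds for individual edges cannot simply be added. The next lemma assigns prices to observations so that every walk pays, in regret, for all the observations it collects.

**Lemma 5 (Observation Prices).** Let $n$ be sufficient. Every source-to-goal walk $\omega$ satisfies
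$$\sum_{e\in\tilde E}Q_e(\omega)\frac{H_e}{n_e+b_e}\le2\Delta(\omega).\tag{5}$$
Moreover, every $e\in\tilde E$ satisfies
$$\frac{\sigma_e^2}{n_e+b_e}\le2g_e^2,\qquad \frac{H_eb_e}{n_e+b_e}\le2.\tag{6}$$

*Proof.* The claims are continuous in $n$, and increasing $n$ preserves sufficiency. We may therefore assume that all $n_e>0$.

**The potential.** For $s\in[0,1]$, let $d_s(v)$ be the smallest boosted length of a path from $v$ to $v_g$, minimized over boosts with $K_n(h)\le s$. Define
$$D(v)=\int_0^1d_s(v)\,ds.$$
Then $D(v_g)=0$, and Lemma 1(2) gives $D(v_s)=-\ln p^*$. Every edge $e=(v,w)$ satisfies $\ell_e+D(w)-D(v)\ge0$.

**The slack of an edge.** Fix $e=(v,w)\in\tilde E$. Let $\eta(a)$ solve $n_ek_e(\eta(a))=a$. The function $\eta$ is concave and increasing, with $\eta(0)=0$. Put
$$A(s)=\ell_e+d_s(w)+\ln\frac{p^*}{Q_e},\qquad B(s)=d_s(v)+\ln\frac{p^*}{Q_e}.$$
Then $A(0)=g_e$. Prepending a best prefix to $v$ and applying Lemma 1(2) shows that $B(s)\ge0$.

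A simple path starting at $w$ does not use $e$. We can therefore prepend $e$ and spend a further divergence $a$ on it, which gives
$$B(s+a)\le A(s)-\eta(a)\qquad(s+a\le1).$$
In particular, $B(s)\le g_e-\eta(s)$, $A(s)\ge\eta(1-s)$, and $\eta(1)\le g_e$. For $a\in[0,1]$ it follows that
$$\begin{aligned}
\ell_e+D(w)-D(v)&=\int_0^{1-a}\bigl(A(s)-B(s+a)\bigr)ds+\int_{1-a}^1A-\int_0^aB\\
&\ge(1-a)\eta(a)+2\int_0^a\eta-ag_e\\
&\ge\eta(a)-ag_e.
\end{aligned}$$
The last step uses concavity. For $a>1$, concavity gives $\eta(a)-ag_e\le0$. Hence
$$\ell_e+D(w)-D(v)\ge W_e:=\sup_{a\ge0}\{\eta(a)-ag_e\}=\max_h\{h-g_en_ek_e(h)\},\tag{7}$$
and $W_e\le g_e$. By (2) with $\lambda=1/g_e$,
$$W_e\ge\frac{\sigma_e^2}{2g_e(n_e+b_e)}.$$
This proves the first part of (6). The second follows from $H_eb_e=S_e\sigma_e^2/g_e^2$.

**Telescoping.** Let $F=\exp(-D)$. Then $F(v)-p_eF(w)\ge0$ on every edge. For $e\in\tilde E$, we have $F(w)\ge S_e$, so (7) gives
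$$F(v)-p_eF(w)\ge p_eF(w)(\mathrm e^{W_e}-1)\ge p_eS_eW_e\ge\frac{H_e}{2(n_e+b_e)}.$$
Weight each step of $\omega$ by the probability of reaching it. The left sides sum to $F(v_s)-P(\omega)F(v_g)=\Delta(\omega)$, which proves (5). ∎

**Theorem 6 (Edge Formula for the Optimal Regret).** Every SRP environment satisfies
$$\frac H2-m\le c^*\le2H+4m.$$
The upper bound is achieved by a plan supported on simple paths.

*Proof.* **Lower bound.** Let $n=n(y)$ be sufficient. Multiply (5) by $y_\omega$, sum over $\omega$, and apply (6):
$$2\Delta(y)\ge\sum_e\frac{H_en_e}{n_e+b_e}=H-\sum_e\frac{H_eb_e}{n_e+b_e}\ge H-2m.$$

**Upper bound.** Put $c_e=2H_e+4$. We first show that if $n$ is positive on a rival $\pi$ and $I_\pi(n)\le1$, then
$$\Delta(\pi)<\sum_{e\in\pi}\frac{c_eQ_e(\pi)}{n_e}.\tag{8}$$
Write $g=g(\pi)$. If $g\le1$, then (3) and (1) give
$$\Delta(\pi)\le P(\pi)(g+g^2)<2\Bigl(\frac1g+1\Bigr)\sum_{e\in\pi}\frac{P(\pi)\sigma_e^2}{n_e}\le\sum_{e\in\pi}\frac{(2H_e+2)Q_e(\pi)}{n_e}.$$
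If $g>1$, a minimizing boost has $k_e(h_e)\le1/n_e$. Lemma 1(3) then gives $\sum_{e\in\pi}Q_e(\pi)/n_e\ge(1-2/\mathrm e)p^*>\Delta(\pi)/4$. This proves (8).

Now use a logarithmic objective of Eisenberg–Gale type [18]. Over plans supported on rivals, minimize
$$\Delta(y)-\sum_ec_e\ln n_e(y),$$
where $e$ ranges over the edges of $\tilde E$ that lie on a rival. A minimizer exists and has positive counts on these edges. Its first-order conditions are
$$\Delta(\pi)\ge\sum_{e\in\pi}\frac{c_eQ_e(\pi)}{n_e(y)},\qquad\text{with equality if }y_\pi>0.$$
By (8), $n(y)$ is sufficient. Multiplying by $y_\pi$ and summing gives $\Delta(y)=\sum_ec_e\le2H+4m$. ∎

### 5.2 The Regret of PathTS

Call a rival *near* if $g(\pi)\le1/4$, and *far* otherwise. We compare exploration of near rivals with an arbitrary sufficient plan. The comparison applies Lemma 5 to the counts of PathTS and to the walks of that plan.

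**Lemma 7 (Near Rivals).** For every trajectory $x$ and every plan $y$ with sufficient counts,
$$\sum_{\pi\text{ near}}\Delta(\pi)x_\pi(1)\le6\Delta(y)+45m.$$

*Proof.* Put $\nu_e=n_e(y)+2b_e$ and
$$\phi_e(z)=\frac{(2-z/\nu_e)_+}{z+1/g_e}.$$

**Charging a rival to its edges.** Let $\pi$ be near, with $g=g(\pi)$ and $I_\pi(z)=1$. Take twice (3) for $z$ and subtract (4) for $n(y)$:
$$\frac{g^2}2\le\sum_{e\in\pi}\sigma_e^2\Bigl(\frac2{z_e+1/g}-\frac1{\nu_e}\Bigr)\le\sum_{e\in\pi}\sigma_e^2\,\frac{(2-z_e/\nu_e)_+}{z_e+1/g}.$$
Since $\Delta(\pi)\le P(\pi)g(1+g)$, (1) yields
$$\Delta(\pi)\le2\sum_{e\in\pi}Q_e(\pi)\,g_eH_e\,(2-z_e/\nu_e)_+\,\frac{1+g}{gz_e+1}.$$
If $z_e\ge1$, the last fraction is nonincreasing in $g$, so we may replace $g$ by $g_e$. If $z_e<1$, it is at most $1/(g_ez_e+1)+1/4$. Therefore
$$\Delta(\pi)\le\sum_{e\in\pi}Q_e(\pi)\Bigl[2(1+g_e)H_e\phi_e(z_e)+\mathbf 1\{z_e<1\}\Bigr].$$

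By (E3), we may set $z=z(u)$, multiply by $\dot x_\pi(u)$, sum and integrate. We have $\sum_\pi Q_e(\pi)\dot x_\pi=\dot n_e$. Since $n_e(u)\le z_e(u)$, each indicator contributes at most one. Thus
$$\sum_{\pi\text{ near}}\Delta(\pi)x_\pi(1)\le m+2\sum_{e:\,g_e\le1/4}(1+g_e)H_e\int_0^1\phi_e(z_e)\dot n_e\,du.\tag{9}$$

**Integrating by parts.** Fix an edge with $g_e\le1/4$ and omit its subscript. Let $\Phi(z)=\int_z^\infty\phi$, a bounded nonnegative function. Almost everywhere,
$$\frac d{du}\bigl[u\Phi(z(u))\bigr]=\Phi(z)+z\phi(z)-\phi(z)\dot n.$$
Hence $\int_0^1\phi(z)\dot n\,du\le\int_0^1(\Phi(z)+z\phi(z))\,du$.

Put $c=1/g$ and $\beta=2+c/\nu$. Then $\phi(z)=(\beta/(z+c)-1/\nu)_+$, and direct integration gives
$$\Phi(z)+z\phi(z)\le\Phi(z)+(z+c)\phi(z)=\beta\ln_+\frac{\beta\nu}{z+c}.$$

**Applying the prices.** By (E1), inequality (6) holds for $z(u)$. Since $b-c=\sigma^2/g$, it gives
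$$\frac{z+c}{z+b}\ge1-2g\ge\mathrm e^{-3g}.$$
Let $X=\beta\nu/(z+b)$ and $a=1+g\le5/4$. Using $\ln t\le3t/8$ for all $t>0$,
$$a\ln\frac{\beta\nu}{z+c}\le a\ln\frac Xa+a\ln a+3ag\le\frac38X+5g.$$
The right side is positive, so the bound also holds with $\ln_+$.

Because $c\le b\le\nu/2$, we have $\beta\le5/2$ and
$$\beta^2\nu=4\nu+4c+c^2/\nu\le4n_e(y)+\tfrac{25}2b.$$
Restoring subscripts and using (6) and $g_eH_e\le1$,
$$(1+g_e)H_e\bigl(\Phi_e(z_e)+z_e\phi_e(z_e)\bigr)\le\frac32\cdot\frac{H_en_e(y)}{z_e+b_e}+\frac{75}8+\frac{25}2.$$
The two constants sum to less than 22. Finally, (5) for $z(u)$, weighted by $y$, gives
$$\sum_e\frac{H_en_e(y)}{z_e(u)+b_e}\le2\Delta(y)\qquad\text{for every }u>0.$$
The right side of (9) is therefore at most $m+2(3\Delta(y)+22m)$. ∎

Far rivals may contain edges that they almost never reach. We charge each one to an edge that it reaches nearly as often as any route could.

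**Lemma 8 (Far Rivals).** Every trajectory satisfies $\sum_{\pi\text{ far}}\Delta(\pi)x_\pi(1)\le49m$.

*Proof.* Let $z$ be sufficient, and let $\pi=(e_1,e_2,\dots)$ be far with $I_\pi(z)=1$. Take a minimizing boost $h$. Let $j$ be the first index for which $\Gamma=\sum_{i\le j}h_{e_i}\ge1/4$.

For $i\le j$, replace the part of $\pi$ before $e_i$ by a best prefix. The discarded boost is below $1/4$, so the new walk has boosted reliability at least
$$\frac{Q_{e_i}}{Q_{e_i}(\pi)}\,p^*\mathrm e^{-1/4}.$$
Lemma 1(2) implies $Q_{e_i}(\pi)\ge\mathrm e^{-1/4}Q_{e_i}$.

The prefix $e_1,\dots,e_j$ has boosted reliability at least $p^*$. Lemma 1(3) gives
$$\sum_{i\le j}Q_{e_i}(\pi)k_{e_i}(h_{e_i})\ge p^*\bigl(1-\tfrac54\mathrm e^{-1/4}\bigr)>\frac{p^*}{38}.$$
Since $K_z(h)=1$, some $e\in\tilde E$ in this prefix has $z_e\le38Q_e/p^*$. Consequently,
$$\Delta(\pi)\le p^*\le\sum_{e\in\pi}Q_e(\pi)\,\frac{\mathrm e^{1/4}p^*}{Q_e}\,\mathbf 1\{z_e\le38Q_e/p^*\}.$$
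Integrate along the trajectory using (E1), (E3) and $n_e(u)\le z_e(u)$. Each edge contributes at most $38\mathrm e^{1/4}<49$. ∎

**Theorem 9 (Near-Optimality of PathTS).** On every SRP environment, PathTS satisfies
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le6c^*+100m\le12H+124m.$$
In particular, for every consistent learner $\mathcal A$, including learners that use non-simple walks,
$$\limsup_{T\to\infty}\frac{R_{\mathrm{PathTS}}(T)}{\ln T}\le6\liminf_{T\to\infty}\frac{R_{\mathcal A}(T)}{\ln T}+100m.$$

*Proof.* Add Lemmas 7 and 8, take the infimum over $y$, and apply Lemma 3. The remaining statements follow from Theorem 6 and Lemma 2. ∎

### 5.3 Discussion

**Comparison with earlier bounds.** Join a best prefix, the edge $e$ and a best suffix. If this walk is simple, then $g_e\ge\Delta_e/p^*$. Otherwise it contains a closed subwalk through $e$. Deleting that subwalk shows $g_e\ge\ell_e$, and hence $H_e\le1$. Thus
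$$H\le m+\sum_{e\in\tilde E}\frac{p^*(1-p_e)S_e}{\Delta_e},$$
where edges on no simple path are omitted from the sum. Theorem 9 therefore removes the factor $\log L$ from the coefficient in [8] and adds variance and position weights.

These weights can change the order of the bound. Suppose the only rival is a disjoint chain of $L$ edges with gap $g$. Then $H=(1-P(\pi))/g\le1/g$ by telescoping. For constant $p^*$ and small $g$, the coefficients in [2, 4, 5, 8] are at least of order $L/g$, and the coefficient in [1] is of order $L^2/g$.

**Additive costs.** The proof of (7) uses only convexity of $k_e$, concatenation of paths and deletion of cycles. It therefore also applies to an acyclic graph with fully observed Gaussian edge costs of unrestricted mean and known variance $\sigma_e^2$. There $k_e(h)=h^2/(2\sigma_e^2)$, and $g_e$ is the additive gap of the best path through $e$.

Summing (7) along paths and weighting by a plan bounds the Graves–Lai constant below by $\frac12\sum_{e\in\tilde E}\sigma_e^2/g_e$. The logarithmic program with weights $2\sigma_e^2/g_e$ bounds it above by four times this quantity. For that model, horizon factors like those in [15] are unnecessary.

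## 6 Separating Instances

We examine the limits of the two theorems on explicit graphs. In each, $p_{\min}$ is any valid lower bound.

### 6.1 Cascade Feedback Forces an Additive Term

**Proposition 10.** For every $K\ge1$, there is an environment with $K+3$ edges and $c^*<6$ on which PathTS satisfies $\liminf_T R(T)/\ln T\ge K/8$.

*Proof.* Use a direct edge from $v_s$ to $v_g$ of reliability $1/2$, and one intermediate node $a$. An edge $f$ from $a$ to $v_g$ has reliability $1/4$. From $v_s$ to $a$ there is one good edge of reliability $1/2$, and there are $K$ bad edges of reliability $1/(10K)$.

Any boost that makes a rival optimal raises $p_f$ to at least $1/2$. A sufficient plan therefore puts weight $2/\mathrm{kl}(1/4,1/2)$ on the rival through the good edge. Its gap is $3/8$, so $c^*<6$.

In any trajectory, (E2) gives $x_\pi(1)\le1/\mathrm{kl}(1/8,1/2)<3.2$ for every rival. Hence $n_f(1)<3.2(1/2+1/10)<2$. For a rival $\pi$ through a bad edge, boost that edge to $5/6$ and $f$ to $3/5$. By (E1),
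$$1\le x_\pi(1)\ln6+2\,\mathrm{kl}(1/4,3/5),$$
so $x_\pi(1)>0.27$. Each of these $K$ rivals has gap at least $0.475$. Lemma 3 completes the proof. ∎

Testing $f$ would rule out all the bad edges at once. PathTS tests them separately, and these attempts almost never reach $f$.

### 6.2 The Constants in the Edge Formula Are Sharp

**Proposition 11.** There are sequences of environments with $H/m\to\infty$ along which $c^*/H$ tends to $2$ and to $1/2$, respectively.

*Proof.* Take two parallel edges of reliabilities $1/2$ and $\mathrm e^{-g}/2$. As $g\to0$, we have $c^*\sim1/g$ and $H\sim1/(2g)$.

For the other limit, take nodes $v_s=a_0,\dots,a_K=v_g$ and $a'_0,\dots,a'_K$. Fix $\ell>0$ and $\tau\in(0,1)$. For $i=1,\dots,K$, add:

- a spine edge $a_{i-1}\to a_i$ of length $\ell$;
- a rail edge $a'_{i-1}\to a'_i$ of length $\ell+\tau g$;
- rungs $a_{i-1}\to a'_{i-1}$ and $a'_i\to a_i$, each of length $(1-\tau)g/2$.

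Let $g\to0$. The spine is optimal and every rail edge has $g_e=g$, so
$$H\ge(1-o(1))K(1-\mathrm e^{-\ell})\mathrm e^{-K\ell}/g.$$

Let $\sigma^2$ be the common value of $\sigma_e^2$ on the rail, and put $N=\sigma^2/(2\tau(1-\tau)^2g^2)$. Give the path $\pi_0$ that uses the whole rail weight $N/P(\pi_0)$. Give each path with exactly one rail edge weight $g^{-3/2}$.

A rival with $j\ge1$ rail edges has $g(\pi)\ge(1-\tau+j\tau)g$. For small $g$,
$$\sum_{e\in\pi}\frac{\sigma_e^2}{n_e}\le2j\tau(1-\tau)^2g^2+O(g^{5/2})<2j\tau(1-\tau)g^2\le\frac{g(\pi)^2}2.$$
By (3), the plan is sufficient. Its cost is at most $(1+o(1))N(1+K\tau)g$. Hence
$$\limsup_{g\to0}\frac{c^*}H\le\frac{\mathrm e^{(K+1)\ell}(1+K\tau)}{2K\tau(1-\tau)^2}.$$
With $\tau=K^{-1/2}$ and $\ell=K^{-2}$, the right side tends to $1/2$. Theorem 6 supplies the matching lower limit. ∎

### 6.3 PathUCB Can Lose a Factor $L^2$

PathUCB maximizes the product of the indices $\bar p_e+\sqrt{\rho\ln t/N_e}$, clipped to $[p_{\min},1]$. Here $N_e$ and $\bar p_e$ are the count and empirical mean of $e$. Unvisited edges have index one.

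**Proposition 12.** Let $G$ consist of a direct edge of length $1$ and a disjoint chain of $L$ edges, each of length $(1+g)/L$, where $0<g\le1/L$. PathTS has $\limsup_T R(T)/\ln T=O(1/g)$, while PathUCB has $\liminf_T R(T)/\ln T\ge\rho L^2/(5g)$.

*Proof.* The first claim follows from Theorem 9 and $H\le1/g$.

For the second, work on the almost-sure event that empirical means converge whenever counts diverge. Suppose the chain is played at most $\mu\ln T_k$ times by episodes $T_k\to\infty$, where $0<\mu<\rho L^2/g^2$. Then the direct edge is played at some $t_k\in[T_k/2,T_k]$, and its index tends to $\mathrm e^{-1}$.

At those times, the index of each chain edge has lower limit at least $\min\{1,p_e+\sqrt{\rho/\mu}\}$. This exceeds $\mathrm e^{-1/L}$, because $\mathrm e^{-1/L}-p_e\le g/L$. The chain would therefore be selected, a contradiction. Fatou's lemma and $\Delta\ge g/5$ finish the proof. ∎

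## 7 Conclusion

The optimal logarithmic regret of SRP is described, within a factor of 4 and an additive $O(|E|)$, by one sum over edges. PathTS attains it within a factor of 6 and a necessary additive $O(|E|)$ on every directed graph. Its coefficient is variance-aware, counts each edge once, and has no inverse-prefix warm-up term. Thus instances such as Path Trap delay the logarithmic regime but cannot make its coefficient exceed this bound. We have not optimized the constants 6 and 100, and we do not know whether $R(T)/\ln T$ always converges for PathTS.

## Appendix A. Lower Bound for Consistent Learners (Lemma 2)

Let $y^T_\omega$ be the expected number of plays of the suboptimal walk $\omega$ in $T$ episodes, divided by $\ln T$. Then $\Delta(y^T)=R(T)/\ln T$. Assume the lower limit is finite, and take a subsequence attaining it.

Only finitely many walks have reliability above $p^*/2$, so positive gaps are bounded away from zero. Also $Q_e(\omega)\le1/(1-p_e)$. The vectors $n(y^T)$ are therefore bounded, and we may assume that they converge to some $n$.

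Let $h$ be a strict boost for a rival. In the boosted environment, every path in $\Psi^*$ is suboptimal. Consider the event that more than half of the episodes use $\Psi^*$. By consistency, its probability tends to one in the original environment and is $o(T^{\alpha-1})$ in the boosted one. The chain rule and data processing give
$$K_{n(y^T)}(h)\ln T\ge(1-\alpha-o(1))\ln T.$$
Since $\alpha$ is arbitrary, $K_n(h)\ge1$. By Lemma 1(1), $n$ is sufficient.

For every $\varepsilon>0$, eventually $(1+\varepsilon)n(y^T)\ge n$. Thus $c^*\le(1+\varepsilon)R(T)/\ln T$ along the subsequence. ∎

## Appendix B. Reduction to Trajectories (Lemma 3)

Assume that a suboptimal simple path exists, since otherwise the claim is trivial. Write $\Pr_t$ for probability conditional on the history before episode $t$. Let $N_e(t)$, $\bar p_e(t)$ and $M_\pi(t)$ be the edge count, empirical mean and path count before that episode. The *sampled reliability* of a path is the product of its clamped samples.

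Generate the outcomes from independent i.i.d. stacks, one per edge. Almost surely, the running mean of each stack converges to $p_e$. The feedback from successive plays of a fixed path is also i.i.d.; extend that sequence independently if the path is played finitely often.

We use Lévy's extension of the Borel–Cantelli lemmas [20, Theorem 12.15]. It states that, almost surely, if the sum of the conditional probabilities of adapted events diverges, then the number of occurrences divided by that partial sum tends to one.

**Step 1: Large deviations of the sample.** The posterior density of $\theta_e(t)$ is proportional to $\exp(-\psi_{e,t})$, where
$$\psi_{e,t}(\theta)=N_e(t)\,\mathrm{kl}(\bar p_e(t),\theta),$$
and $\psi_{e,t}=0$ for an unvisited edge. Convexity gives $\psi(\bar p+(1-\beta)(\theta-\bar p))\le(1-\beta)\psi(\theta)$ for $\beta\in(0,1)$. A change of variables yields
$$\int_0^1\mathrm e^{-(1-\beta)\psi}\le\frac1{1-\beta}\int_0^1\mathrm e^{-\psi}.$$
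Thus $\Lambda_t=\sum_{e\in E}\psi_{e,t}(\theta_e(t))$ satisfies $\mathbb E\,\mathrm e^{\beta\Lambda_t}\le(1-\beta)^{-m}$. By Markov's inequality,
$$\sum_t\Pr\bigl(\Lambda_t>(1+\varepsilon)\ln t\bigr)<\infty\qquad\text{for every }\varepsilon>0.\tag{10}$$
In particular, $\limsup_t\Lambda_t/\ln t\le1$ almost surely.

**Step 2: Underestimation.** This step adapts arguments from [6, 19]. Choose $0<\delta<\min_ep_e$ so that every suboptimal simple path has gap at least $2m\delta$. Let $\mathcal B_t$ be the event that every path has sampled reliability below $p^*-m\delta$. We show that
$$\sum_t\Pr(\mathcal B_t)<\infty.\tag{11}$$

Call $e$ *low* if $\theta_e(t)<p_e-\delta$. Let $r_{e,n}$ be the posterior odds of being low, given the first $n$ entries of its stack. We first check that $\sum_n\mathbb E\,r_{e,n}<\infty$.

Put $q=p_e-\delta$, and choose $a\in(q,p_e)$ with $\mathrm{kl}(a,q)<\mathrm{kl}(a,p_e)$. After $s$ successes, the probability of not being low is
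$$\Pr(\mathrm{Bin}(n+1,q)\le s)\ge(1-q)\Pr(\mathrm{Bin}(n,q)=s).$$
The binomial likelihood ratio of $p_e$ to $q$ increases in $s$. The values $s\le an$ therefore contribute at most
$$\frac{n+1}{1-q}\exp\bigl(-n[\mathrm{kl}(a,p_e)-\mathrm{kl}(a,q)]\bigr)$$
to $\mathbb E\,r_{e,n}$. For $s>an$, Hoeffding's inequality makes the odds exponentially small in $n$. This proves summability.

Fix $\pi^*\in\Psi^*$. On $\mathcal B_t$, the set $Z_t$ of its low edges is nonempty. For a nonempty $Z\subseteq\pi^*$, let $\mathcal C_Z$ be the event that no edge of $\pi^*\setminus Z$ is low and every path avoiding $Z$ has sampled reliability below $p^*-m\delta$.

The event $\mathcal C_Z$ depends only on samples outside $Z$. If it holds and no edge of $Z$ is low, then $\pi^*$ has sampled reliability at least $p^*-m\delta$, so $\pi_t$ meets $Z$. Conditional independence gives
$$\Pr\nolimits_t(\mathcal B_t,\ Z_t=Z)\le\prod_{f\in Z}r_{f,N_f(t)}\sum_{e\in Z}\Pr\nolimits_t(e\in\pi_t).$$
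A selected edge is attempted with probability at least $P_0=\prod_{f\in E}p_f$. The episodes in which $e$ is attempted have distinct values of $N_e(t)$. Therefore
$$\sum_t\Pr(\mathcal B_t,\ Z_t=Z)\le\frac{|Z|}{P_0}\,\mathbb E\prod_{f\in Z}\sum_nr_{f,n}.$$
This is finite by independence of the stacks. Summing over $Z$ proves (11).

**Step 3: An integrable bound.** Suppose a suboptimal $\pi$ is played, $\mathcal B_t$ fails, and $\Lambda_t\le2\ln t$. Then some edge of $\pi$ has $\theta_e(t)\ge p_e+\delta$. By Pinsker's inequality, either $|\bar p_e(t)-p_e|>\delta/2$ or $N_e(t)\le4\delta^{-2}\ln t$.

By Hoeffding's inequality, there is an integrable random integer $J$ such that, for every $j\ge J$:

- the first $j$ entries of each stack have mean within $\delta/2$ of $p_e$;
- at least $jP_0/2$ of the first $j$ plays of each simple path succeed.

In the episodes just described, it follows that $M_\pi(t)\le(2/P_0)(J+4\delta^{-2}\ln t)$. By (10) and (11), the number of other episodes in which $\pi$ is played has finite expectation. Hence
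$$M_\pi(t)\le C\ln t+\Xi\qquad\text{for all }t\text{ and all }\pi\notin\Psi^*,\tag{12}$$
where $C$ is deterministic and $\Xi$ is integrable. The strong law for the feedback of each path now gives, almost surely,
$$N_e(t)=\sum_{\pi\notin\Psi^*}Q_e(\pi)M_\pi(t)+o(\ln t)\qquad(e\in\tilde E).\tag{13}$$
For Steps 4–6, fix a run on which the preceding almost-sure statements hold, together with Lévy's theorem for the attempts of each edge and for suboptimal plays.

**Step 4: The counts are sufficient.** Let $q\in(0,1)^E$ and $T_k\to\infty$. Suppose that $N_e(T_k)/\ln T_k\to n_e<\infty$ whenever $q_e\ne p_e$, and that
$$\sum_{e:\,q_e\ne p_e}n_e\,\mathrm{kl}(p_e,q_e)<\gamma<1.$$
Then every neighborhood $U$ of $q$ satisfies, for large $k$,
$$\Pr\nolimits_t(\theta(t)\in U)\ge T_k^{-\gamma}\qquad\text{for all }t\le T_k.\tag{14}$$

To see this, first take a coordinate with $q_e=p_e$. The posteriors along its stack have full support and concentrate at $p_e$, so their mass near $p_e$ is bounded away from zero. In any other coordinate, the posterior density is at least $\exp(-\psi_{e,t})$. For any $\varepsilon>0$, on a small enough interval around $q_e$,
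$$\psi_{e,t}\le N_e(T_k)\bigl(\mathrm{kl}(p_e,q_e)+\varepsilon\bigr)+O(1).$$
Multiplying over coordinates proves (14).

We apply (14) twice. In both cases $q\ge p$, so clamping cannot move a sample away from $q$.

First, $N_e(t)/\ln t\to\infty$ for every $e\in E^*$. Otherwise, take a subsequence on which the ratio converges, and obtain $q$ by raising only $p_e$, by a small enough amount. Every sample near $q$ selects a path through $e$. By (14) and Lévy's theorem, $N_e(T_k)$ grows polynomially, a contradiction. Together with Step 1, this also shows that $\theta_e(t)\to p_e$ on $E^*$.

Second, every limit point of $(N_e(t)/\ln t)_{e\in\tilde E}$ is sufficient. Otherwise, Lemma 1(1) gives a strict boost of divergence below one. Every sample near the boosted vector selects a path outside $\Psi^*$. Then (14) and Lévy's theorem contradict (12).

**Step 5: Selected paths have small divergence.** Suppose $\pi\notin\Psi^*$ is played at times $t_k\to\infty$, and $N(t_k)/\ln t_k\to n$ on $\tilde E$. Pass to a subsequence with $\theta(t_k)\to\theta$, and define $h_e=\ln(\max\{\theta_e,p_e\}/p_e)$.

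By Step 4, $h$ is a boost. Since $\pi$ is selected in preference to an optimal path, $h(\pi)\ge g(\pi)$. Empirical means converge on edges with $n_e>0$, so Step 1 and lower semicontinuity of $\mathrm{kl}$ give $K_n(h)\le1$.

**Step 6: Passing to the limit.** Given $T_k\to\infty$, (12) and Helly's selection theorem give a subsequence along which
$$\frac{M_\pi(\lceil T_k^u\rceil)}{\ln T_k}\to x_\pi(u)\qquad(u\in[0,1],\ \pi\notin\Psi^*).$$
Each limit is nondecreasing and satisfies $0\le x_\pi(u)\le Cu$. Equation (13) and Step 4 give (E1).

Suppose $0<u<u'\le1$ and $\xi=x_\pi(u')-x_\pi(u)>0$. Let $t_k$ be the last play of $\pi$ before episode $\lceil T_k^{u'}\rceil$. By (13), every limit point of $N(t_k)/\ln t_k$ dominates $(n(u)+\xi Q(\pi))/u'$ on $\tilde E$, where $Q(\pi)=(Q_e(\pi))_e$. Step 5 gives a boost with $h(\pi)\ge g(\pi)$ and
$$K_{n(u)}(h)+\xi K_{Q(\pi)}(h)\le u'.$$
Finiteness forces $h_e<\ell_e$ on $\pi$, so $\pi$ is a rival. Since $x_\pi(u)\to0$ as $u\to0$, the limit $x$ is supported on rivals. Lemma 1(3) now gives
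$$I_\pi(n(u))+\xi\,\mathrm{kl}(P(\pi),p^*)\le u'.$$
As $I_\pi(n(u))\ge u$, this proves (E2). If $I_\pi(n(u))>u$, it shows that $x_\pi$ is constant immediately to the right of $u$, which proves (E3).

Thus, almost surely, every limit point of $\sum_\pi\Delta(\pi)M_\pi(T)/\ln T$ is the cost of a trajectory. By (12), these variables are dominated by an integrable random variable. Fatou's lemma and its reverse form complete the proof. ∎

## Appendix C. Quadratic Bounds (Lemma 4)

Omit the edge subscript and put $q=p\mathrm e^h$. Differentiation gives
$$k'(h)=\frac{q-p}{1-q},\qquad k''(h)=\frac{(1-p)q}{(1-q)^2}.$$
Thus $k'$ is convex and increasing, with $k'(0)=0$. Its inverse is $\chi(s)=\ln\frac{p+s}{p(1+s)}$. From $1-1/x\le\ln x\le x-1$,
$$\frac{\sigma^2s}{1+s/p}\le\chi(s)\le\frac{\sigma^2s}{1+s}.\tag{15}$$

**Proof of (2).** For $n>0$, the maximum equals $n\int_0^{\lambda/n}\chi$. By (15) and $\ln(1+r)\ge2r/(2+r)$,
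$$\frac{\sigma^2r^2}{2(1+r/p)}\le\int_0^r\chi\le\sigma^2\bigl(r-\ln(1+r)\bigr)\le\frac{\sigma^2r^2}{2+r}.$$
Set $r=\lambda/n$. For $n=0$, the maximum is $\lambda\ell$, and (2) follows from $1-p\le\ell\le\sigma^2$.

**Proof of (3).** Take $\lambda=2/g$ and a minimizing boost $h$. Then
$$1\le\lambda h(\pi)-K_n(h)\le\frac2{g^2}\sum_{e\in\pi}\frac{\sigma_e^2}{n_e+1/g},$$
by the upper bound in (2).

**Proof of (4).** Again take $\lambda=2/g$. On $\pi\cap\tilde E$, define
$$h_e=\frac{\lambda\sigma_e^2}{n_e+\lambda/p_e}\le1-p_e<\ell_e,$$
and set $h_e=0$ elsewhere. By (15), $n_ek_e'(h_e)\le\lambda$. Convexity of $k_e'$ then gives $n_ek_e(\gamma h_e)\le\gamma^2\lambda h_e/2$ for $\gamma\in[0,1]$.

If $h(\pi)>g$, choosing $\gamma=g/h(\pi)$ would give $I_\pi(n)\le K_n(\gamma h)\le\gamma<1$. Hence $h(\pi)\le g$, that is,
$$\sum_{e\in\pi}\frac{\sigma_e^2}{n_e+2/(p_eg)}\le\frac{g^2}2.$$
Since $g\ge g_e$, we have $2/(p_eg)\le2b_e$, and (4) follows. ∎
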